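# A Short Proof of the Polynomial Time Approximation Scheme for k-Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coleman and Wirth proved that metric Correlation Clustering with at most $k$ clusters, and hence $k$-Consensus Clustering, has a polynomial time approximation scheme (PTAS) for every fixed $k$. This paper gives a short proof. The cost of a cluster is a quadratic function of its indicator vector, and adding one squared norm makes that function convex. The added term is built from the size of the cluster and a few of its points. For some choice of these points, it is at most $\epsilon$ times the cost of the cluster. It therefore suffices to guess the sizes and the points, solve a convex program, and round. The scheme is deterministic and does not use the triangle inequality.

## 1 Introduction

This paper gives a new proof of the theorem of Coleman and Wirth [6] that metric MIN-$k$-CC, which includes $k$-Consensus Clustering, has a PTAS. There are three reasons to return to this theorem.

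**Application** Consensus Clustering asks for the partition that best agrees with several given partitions of the same items. Often the number of clusters wanted is small and known beforehand. This case is basic enough to deserve an algorithm whose analysis can be checked in a few minutes.

**Answering a theoretical question** The earlier schemes [5, 6, 8, 11] start from a PTAS for maximization, or from an algorithm with additive error $\epsilon n^2$. That error is too large when the optimum is small, so they settle the large clusters by a separate argument and recurse on the remaining points. We show that none of this is necessary. For arbitrary weights in $[0,1]$, one of $n^{O(k/\epsilon^2)}$ explicit convex programs rounds to a $(1+\epsilon)$-approximation.

**Theoretical techniques** We bound the objective from above by a convex function that is nearly tight at the optimal clustering. The proof consists of computing a variance, expanding a square, and checking the sign of one coefficient. The only outside result it uses is that convex quadratic programs can be solved in polynomial time.

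## 2 Background

**2.1 Problem definitions** An instance is a set $V$ of $n$ points with symmetric rational weights $\delta(u,v)\in[0,1]$, where $\delta(v,v)=0$. A *$k$-clustering* $\mathcal C$ is a partition of $V$ into at most $k$ clusters. Summing over unordered pairs, its cost is

$$
\operatorname{cost}(\mathcal C)=\sum_{u,v\text{ together}}\delta(u,v)\;+\sum_{u,v\text{ apart}}\bigl(1-\delta(u,v)\bigr).
$$

MIN-$k$-CC asks for a $k$-clustering of least cost, and we write OPT for that cost. MAX-$k$-CC asks to maximize $\binom n2-\operatorname{cost}(\mathcal C)$. An instance is *metric* if $\delta$ satisfies the triangle inequality.

In $k$-Consensus Clustering, $\delta(u,v)$ is the fraction of the input clusterings that separate $u$ from $v$. Then $\operatorname{cost}(\mathcal C)$ is the average Mirkin distance from $\mathcal C$ to the inputs, so this problem is a special case of metric MIN-$k$-CC.

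**2.2 Our observations** Let $W$ be the symmetric matrix with entries $W_{uv}=1-\delta(u,v)$, so that $W_{vv}=1$. Write $W_u$ for its column $u$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. For $x\in\mathbb R^V$, define

$$
f(x)=\mathbf 1^{\top}Wx+(\mathbf 1^{\top}x)^2-2\,x^{\top}Wx. \tag{2.1}
$$

If $w\in[0,1]$ and $b\in\{0,1\}$, then $|w-b|=w+b-2wb$. So the indicator vector $\chi_C$ of a set $C\subseteq V$ satisfies

$$
f(\chi_C)=\sum_{u\in C}\sum_{v\in V}\bigl|W_{uv}-\chi_C(v)\bigr|.
$$

The summand is $\delta(u,v)$ when $v\in C$, and $1-\delta(u,v)$ otherwise. Summing over the clusters of $\mathcal C$ charges each pair once from each end, which gives

$$
\sum_{C\in\mathcal C}f(\chi_C)=2\operatorname{cost}(\mathcal C). \tag{2.2}
$$

Each summand also lies in $[0,1]$, and so is at least its own square. Hence

$$
\sum_{u\in C}\|W_u-\chi_C\|^2\le f(\chi_C). \tag{2.3}
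$$

Thus the cost of a cluster bounds the spread of its columns. This is why sampling inside a cluster will give a relative error, however small or cheap the cluster is.

**2.3 Prior work on Consensus Clustering and Correlation Clustering** Bansal, Blum and Chawla [2] began the study of approximation algorithms for Correlation Clustering. Table 1 lists the schemes for fixed $k$.

Giotis and Guruswami [8] gave the first, for 0/1 weights, and Bonizzoni, Della Vedova and Dondi [5] adapted it to consensus instances. Coleman and Wirth [6] treated all metric instances by combining an algorithm for MIN-$k$-UNCUT with a matching that corrects the cluster sizes. Karpinski and Schudy [11] gave a scheme for *rigid* constraint satisfaction problems, which makes two greedy passes, fixes the clear-cut variables, and recurses.

Rigidity does not depend on the triangle inequality, so we do not claim that dropping it is new. The scheme of Karpinski and Schudy also has a much better dependence on $n$ than ours. Our contribution is the simpler algorithm and proof.

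*Table 1: Approximation schemes for MIN-$k$-CC.*

| Scheme | Instances | Uses an additive or maximization scheme | Recursive |
|---|---|---|---|
| Giotis and Guruswami [8] | 0/1 | yes | yes |
| Bonizzoni *et al.* [5] | consensus | yes | yes |
| Karpinski and Schudy [11] | rigid | yes | yes |
| Coleman and Wirth [6] | metric | yes | yes |
| This paper | all weights in $[0,1]$ | no | no |

For 0/1 weights, the two expressions for the cost of a cluster in Section 2.2 appear in the work of García-Soriano and Schohn on the cluster LP [7]. They search for a single cluster with error relative to its cost, treating three ranges of cost separately and using weak regularity in the middle range.

**2.4 Outline of paper** Section 3 motivates the construction and credits its ingredients. Section 4 states the algorithm, and Section 5 contains the whole analysis. The Appendix proves two corollaries, on which the main theorem does not depend.

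## 3 Proof Techniques

**3.1 Adding a square** Fix a rational $\epsilon\in(0,1]$. The only term of $f$ that can fail to be convex is $-2x^\top Wx$. Suppose that we know the size $m$ of a cluster $C$, and an estimate $y$ of its mean column $W\chi_C/m$. By (2.3), we expect both $Wx/m-y$ and $x-y$ to be short at $x=\chi_C$. The inner product of these two vectors contains $x^\top Wx$, so the square of their sum can cancel the troublesome term.

A better estimate shrinks the first vector towards zero, but not the second, so we give the second a small weight. Define the *penalty*

$$
p_{m,y}(x)=\frac m\epsilon\,\Bigl\|\Bigl(\frac{Wx}{m}-y\Bigr)+\epsilon\,(x-y)\Bigr\|^2\;\ge\;0. \tag{3.1}
$$

**3.2 Sources of the ideas** Guessing a sample, solving a convex program and rounding is the method of Arora, Karger and Karpinski [1] for dense problems. The algorithms closest in form to ours are those of Barman [3], who obtains additive approximations by enumerating averages of a few matrix columns and solving a convex program for each.

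The variance calculation in Lemma 1 is Maurey's empirical method, familiar in $k$-means clustering from Inaba, Katoh and Imai [10]. Making a 0/1 quadratic objective convex by adding terms goes back to Hammer and Rubin [9]. Lemma 3 is the usual rounding by conditional expectations. The step that we believe to be new is the penalty (3.1), together with the use of (2.3) to charge it to the cluster's own cost.

## 4 The Algorithm

We use one classical result.

**Theorem 1.** (Kozlov, Tarasov and Khachiyan [12]) *Given a convex quadratic function with rational coefficients, and a nonempty polytope described by rational linear inequalities, an exact rational minimizer of the function over the polytope can be computed in polynomial time.*

Let $s=\lceil(1+1/\epsilon)^2\rceil$. A *fractional clustering* with $\ell$ parts is a tuple of nonnegative vectors $x_1,\dots,x_\ell\in\mathbb R^V$ with $\sum_i x_i=\mathbf 1$. The algorithm runs the following phases for every possible guess, and returns the cheapest clustering found.

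**Phase Zero:** Guess the number of clusters $\ell\le k$. For each $i\le\ell$, guess a size $m_i\in\{1,\dots,n\}$ and a sequence of $s$ points of $V$, with repetition allowed. Let $y_i$ be the average of the corresponding $s$ columns of $W$, and write $p_i=p_{m_i,y_i}$.

**Phase One:** Among all fractional clusterings with $\ell$ parts, find one that minimizes

$$
\sum_{i=1}^{\ell}\bigl(f(x_i)+p_i(x_i)\bigr).
$$

**Phase Two:** Take the points one at a time. Assign each wholly to the part that makes $\sum_i f(x_i)$ smallest, keeping the coordinates of all other points fixed.

The guessed sizes appear only in the penalties. The output need not have these sizes, and some of its parts may be empty.

## 5 Analysis of the PTAS for MIN-k-CC

There is one lemma for each phase.

**5.1 Phase Zero** For every cluster, some guess makes the penalty small.

**Lemma 1.** *Let $C\subseteq V$ have size $m\ge1$. There is an average $y$ of $s$ columns of $W$, with repetition allowed, such that $p_{m,y}(\chi_C)\le\epsilon f(\chi_C)$.*

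*Proof.* Write $\chi=\chi_C$. For $u$ uniform in $C$, the column $W_u$ has mean $\mu=W\chi/m$. Let $\sigma^2=\mathbb E\|W_u-\mu\|^2$. By (2.3),

$$
\|\chi-\mu\|^2+\sigma^2=\mathbb E\|W_u-\chi\|^2\le f(\chi)/m. \tag{5.1}
$$

For every $y$, rearranging (3.1) gives

$$
p_{m,y}(\chi)=\frac m\epsilon\,\bigl\|\epsilon(\chi-\mu)+(1+\epsilon)(\mu-y)\bigr\|^2. \tag{5.2}
$$

Now let $y$ be the average of $s$ independent copies of $W_u$. Then $\mathbb E\,y=\mu$ and $\mathbb E\|\mu-y\|^2=\sigma^2/s$, so the cross term in (5.2) has mean zero. Since $(1+\epsilon)^2/s\le\epsilon^2$, we obtain from (5.1) that

$$
\mathbb E\,p_{m,y}(\chi)=\frac m\epsilon\Bigl(\epsilon^2\|\chi-\mu\|^2+\frac{(1+\epsilon)^2}{s}\,\sigma^2\Bigr)\le\epsilon m\bigl(\|\chi-\mu\|^2+\sigma^2\bigr)\le\epsilon f(\chi).
$$

Some outcome is no larger than the expectation. ∎

**5.2 Phase One** Every guess gives a convex program.

**Lemma 2.** *For every $m>0$ and $y\in\mathbb R^V$, the function $f+p_{m,y}$ is a convex quadratic.*

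*Proof.* Its homogeneous part of degree two is

$$
(\mathbf 1^\top x)^2-2x^\top Wx+\frac m\epsilon\Bigl\|\frac{Wx}{m}+\epsilon x\Bigr\|^2
=(\mathbf 1^\top x)^2+\frac{\|Wx\|^2}{\epsilon m}+\epsilon m\|x\|^2,
$$

which is a sum of squares of linear forms. The remaining terms are affine. ∎

**5.3 Phase Two** Rounding loses nothing.

**Lemma 3.** *From any fractional clustering $x_1,\dots,x_\ell$ with $\ell\le k$, Phase Two produces a $k$-clustering $\mathcal D$ with $2\operatorname{cost}(\mathcal D)\le\sum_i f(x_i)$.*

*Proof.* When the point $v$ is processed, regard $\sum_i f(x_i)$ as a function of the numbers $t_i=x_i(v)$, which range over a simplex. By (2.1), the coefficient of $t_i^2$ is $1-2W_{vv}=-1$, and there is no term $t_it_j$ with $i\ne j$. The function is therefore concave, and it attains its minimum at a vertex of the simplex. The vertices are the ways of assigning $v$ wholly to one part, so no step increases $\sum_i f(x_i)$. After the last step, this sum equals $2\operatorname{cost}(\mathcal D)$ by (2.2). ∎

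**Theorem 2.** *For every $k$ and every instance with weights in $[0,1]$, the algorithm of Section 4 returns a $k$-clustering of cost at most $(1+\epsilon)\mathrm{OPT}$. It is deterministic and takes time $n^{O(k/\epsilon^2)}\operatorname{poly}(N)$, where $N$ is the bit length of the input. In particular, metric MIN-$k$-CC and $k$-Consensus Clustering have a PTAS for every fixed $k$.*

*Proof.* Let $C_1,\dots,C_\ell$ be the nonempty clusters of an optimal solution. One of the guesses has $m_i=|C_i|$, and has $y_i$ as given by Lemma 1 for $C_i$, for all $i$. For this guess, let $x_1,\dots,x_\ell$ be the result of Phase One and $\mathcal D$ the result of Phase Two. Then

$$
\begin{aligned}
2\operatorname{cost}(\mathcal D)
&\le\sum_i\bigl(f(x_i)+p_i(x_i)\bigr)&&\text{(Lemma 3, and }p_i\ge0)\\
&\le\sum_i\bigl(f(\chi_{C_i})+p_i(\chi_{C_i})\bigr)&&\text{(minimality in Phase One)}\\
&\le(1+\epsilon)\sum_i f(\chi_{C_i})&&\text{(Lemma 1)}\\
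&=2(1+\epsilon)\,\mathrm{OPT}&&\text{(by (2.2))}.
\end{aligned}
$$

There are at most $k\,n^{k(s+1)}$ guesses. For each one, Phase One takes polynomial time by Lemma 2 and Theorem 1, and Phase Two evaluates $\sum_i f(x_i)$ at most $kn$ times. ∎

Coleman and Wirth also give a PTAS for maximization. Here the same algorithm serves for both objectives.

**Corollary 1.** *The clustering returned is a $(1-\epsilon)$-approximation for MAX-$k$-CC.*

If one wants the exponent of $n$ to be independent of $\epsilon$, a known $k$-means routine can supply the guesses.

**Corollary 2.** *A $(1+\epsilon)$-approximation for MIN-$k$-CC can be found, with probability at least $1/2$, in time $2^{\tilde O(k/\epsilon^2)}\,n^{k}\operatorname{poly}(N)$. Here $\tilde O$ hides a factor logarithmic in $k/\epsilon$.*

## 6 Conclusions

The PTAS for metric MIN-$k$-CC follows from a convex upper bound on the cost of a single cluster. Each cluster is sampled at its own scale and pays for its own penalty, so the proof never has to compare the sizes of two clusters or ask whether the optimum is small.

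The enumeration in Phase Zero remains expensive. It would be interesting to know whether an equally short argument can match the $n^2\,2^{O(k^6/\epsilon^2)}$ running time of Karpinski and Schudy [11].

## References

[1] Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences 58*, 1 (1999), 193–210.

[2] Bansal, N., Blum, A., and Chawla, S. Correlation clustering. *Machine Learning 56* (2004), 89–113.

[3] Barman, S. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296 (2014).

[4] Bhattacharya, A., Jaiswal, R., and Kumar, A. Faster algorithms for the constrained k-means problem. *Theory of Computing Systems 62* (2018). arXiv:1504.02564.

[5] Bonizzoni, P., Della Vedova, G., and Dondi, R. A PTAS for the minimum consensus clustering problem with a fixed number of clusters. In *Proceedings of ICTCS* (2009). arXiv:0907.1840.

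[6] Coleman, T., and Wirth, A. A polynomial time approximation scheme for k-consensus clustering. In *Proceedings of SODA* (2010).

[7] García-Soriano, D., and Schohn, A. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829 (2026).

[8] Giotis, I., and Guruswami, V. Correlation clustering with a fixed number of clusters. *Theory of Computing 2* (2006), 249–66.

[9] Hammer, P., and Rubin, A. Some remarks on quadratic programming with 0-1 variables. *Revue Française d'Informatique et de Recherche Opérationnelle 4* (1970), 67–79.

[10] Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proceedings of the Symposium on Computational Geometry* (1994), pp. 332–9.

[11] Karpinski, M., and Schudy, W. Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems. In *Proceedings of STOC* (2009), pp. 313–22. arXiv:0811.3244.

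[12] Kozlov, M., Tarasov, S., and Khachiyan, L. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics 20*, 5 (1980), 223–8.

## A Proofs

**A.1 Proof of Corollary 1** For $k=1$ there is only one clustering. For $k\ge2$, assigning the points independently and uniformly to two clusters has expected cost $\frac12\binom n2$. Hence $\mathrm{OPT}\le\binom n2-\mathrm{OPT}$. By Theorem 2, the clustering returned has MAX-$k$-CC value at least

$$
\binom n2-(1+\epsilon)\mathrm{OPT}\;\ge\;(1-\epsilon)\left(\binom n2-\mathrm{OPT}\right). \qquad ∎
$$

**A.2 Proof of Corollary 2** We use the following result on $k$-means.

**Theorem 3.** (Bhattacharya, Jaiswal and Kumar [4], Theorem 1) *Given $n$ points $a_u\in\mathbb R^d$, an integer $\ell$ and $\eta\in(0,1)$, a randomized algorithm outputs, in time $nd\,2^{\tilde O(\ell/\eta)}$, a list of $2^{\tilde O(\ell/\eta)}$ tuples $(y_1,\dots,y_\ell)$ with the following property. For any fixed partition $C_1,\dots,C_\ell$ of the points, with means $\mu_1,\dots,\mu_\ell$, with probability at least $1/2$ some listed tuple satisfies*

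$$
\sum_i\sum_{u\in C_i}\|a_u-y_i\|^2\le(1+\eta)\sum_i\sum_{u\in C_i}\|a_u-\mu_i\|^2 .
$$

We have included all $\ell!$ orderings of each tuple in the list, which does not change the bounds. The centres computed in [4] are iterated averages of input points, so they have short rational descriptions.

In Phase Zero, guess $\ell$ and the sizes as before, but take $(y_1,\dots,y_\ell)$ from the list for the points $a_u=W_u$ with $\eta=1/s$. This makes $2^{\tilde O(k/\epsilon^2)}n^k$ guesses.

For the optimal clusters $C_i$, define $m_i,\chi_i,\mu_i,\sigma_i^2$ as in Lemma 1. Since $\sum_{u\in C_i}\|W_u-y_i\|^2=m_i\sigma_i^2+m_i\|\mu_i-y_i\|^2$, the tuple given by Theorem 3 satisfies

$$
\sum_i m_i\|\mu_i-y_i\|^2\le\frac1s\sum_i m_i\sigma_i^2 .
$$

Applying $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ in (5.2), and then using $(1+\epsilon)^2/s\le\epsilon^2$ and (5.1), gives

$$
\sum_i p_i(\chi_i)\le2\epsilon\sum_i m_i\bigl(\|\chi_i-\mu_i\|^2+\sigma_i^2\bigr)\le2\epsilon\sum_i f(\chi_i).
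$$

With this in place of Lemma 1, the proof of Theorem 2 gives cost at most $(1+2\epsilon)\mathrm{OPT}$. Running the algorithm with $\epsilon/2$ in place of $\epsilon$ proves the corollary. ∎
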